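# Exact Fuzzy Clustering with $O(\log\log n)$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who sees $n$ points and may ask an oracle for their memberships in a hidden solution of the fuzzy $k$-means problem. We prove that, for every fixed fuzzifier $\alpha>1$, $\mathsf{poly}(k)\log\log n$ adaptive queries determine the solution exactly. From these same answers, all centers and memberships can be computed to any accuracy in polynomial time. The target may be any fixed point of the fuzzy $k$-means iteration, including a global optimum or a saddle point. No margin is assumed, and the number of queries does not depend on the dimension, the diameter, the cluster sizes or the accuracy. We also prove that $\Omega(\log\log n)$ queries are necessary for three clusters, and that our exponential dependence on $1/(\alpha-1)$ is unavoidable.

## 1 Introduction

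Fuzzy $k$-means [6] gives each item a vector of memberships in $k$ clusters. Its objective is nonconvex, and the usual alternating iteration can have many fixed points. Suppose that a domain expert has one of them in mind. How many questions are needed to find it?

Huleihel, Mazumdar and Pal [15] introduced this query model for fuzzy clustering, following the work of Ashtiani, Kushagra and Ben-David [5] on hard clustering. With constant probability, their basic algorithm estimates the centers within $\epsilon$ and the memberships within $\eta$ from
$$O\left(\frac{R^4k^{4\alpha+1}\log k}{\epsilon^4\beta^{4\alpha}}+\frac{k\log n}{\eta}\right)$$
queries. Here $R$ is the radius of the data and $\beta$ is the relative size of the smallest cluster. They reduce the dependence on $\beta$, remove it for $k=2$, and ask about larger $k$ and about lower bounds.

These guarantees rest on two hypotheses. First, moving a center by $\epsilon$ must not change the order of the $n$ items by distance from it. This margin condition can force $\epsilon$ to be arbitrarily small. Second, membership in a cluster must be nonincreasing in the distance from its center. Solutions of fuzzy $k$-means need not have this property, even at the global optimum (Appendix A). We remove both hypotheses for actual solutions of fuzzy $k$-means, together with all dependence of the query count on $R$, $\beta$, $\epsilon$ and $\eta$.

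### 1.1 Membership vs. Similarity Queries

A similarity query returns the inner product of two membership vectors. Given $k$ reference items whose membership vectors are known and linearly independent, $k$ such queries reveal the vector of any other item. This reduction is due to [15], where ways of obtaining reference items are discussed. We work with membership queries. Whenever reference items are available, Theorem 1 holds for similarity queries with the same bound.

### 1.2 Our Contributions and Techniques

Theorem 1 recovers a fixed point exactly from
$$2^{O(1/(\alpha-1))}\,k^{O(\alpha)}\log\log n$$
queries. Theorem 2 allows errors in the answers, and implies that logarithmically many bits of each answer suffice. Theorems 3 and 4 show that the factors $\log\log n$ and $2^{\Theta(1/(\alpha-1))}$ are needed. In contrast, recovering a fixed point of Lloyd's algorithm for hard $2$-means can take $\Omega(n)$ queries.

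The answers give linear equations in $k(d+1)$ unknowns, so the difficulty lies in high dimension, where a few answers leave most directions undetermined. The algorithms of [5, 15] estimate centers by sample averages, and hence pay for accuracy with queries. We use the answers as *constraints*. We show that a well-chosen set of constraints cuts out a convex set from which one fuzzy $k$-means step, computed on the whole dataset, contracts toward the target. Further accuracy then costs only computation.

Two ingredients make this work. The first is an upper bound on the weight of every item in every cluster, valid for all configurations consistent with the answers and nearly tight in total. The second is a dimension-free sampling lemma whose error shrinks with the distance to the target, so that one sample serves all scales.

### 1.3 Related Work

For hard clustering, exact recovery with $O(\log n)$ queries is known under margin assumptions [5, 9]. Without a margin, queries give near-optimal $k$-means cost [2]. They also give most labels correctly, but then their number must grow linearly with the dimension [14]. Blömer, Brauer and Bujna [7] approximate the fuzzy objective without queries for fixed $k$. A near-optimal cost does not identify a prescribed solution, however. The closest work is [15]. Its class of targets is incomparable with ours, since it also contains monotone clusterings that are not fixed points.

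Several of our tools are borrowed. The choice of anchors follows adaptive seeding [1, 4], and binary search along sorted distances appears in [5, 15]. Sampling from upper bounds on weights is standard in the sensitivity framework [16]. Proving generalization through a random projection goes back to Arriaga and Vempala [3]. Our uniqueness statement is analogous to the determining nodes of Foias and Temam [13] for the Navier–Stokes equations.

### 1.4 Organization

Section 2 defines the model. Section 3 gives the algorithms and theorems, and Section 4 proves them. Section 5 lists open questions.

## 2 Model Formulation and Background

### 2.1 The Optimization Problem

Fix $k\ge2$ and $\alpha>1$, and put
$$p=\frac{2}{\alpha-1},\qquad q=p+2=\alpha p.$$
The dataset $\mathcal X$ is a multiset of $n$ items in the ball of radius $R$ about the origin of $\mathbb R^d$. It has more than $k$ distinct points. We regard $\mathbb R^d$ as a coordinate hyperplane of $\mathbb R^{d+1}$.

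A *configuration* is a tuple $\nu$ of $k$ centers in $\mathbb R^{d+1}$ such that no item equals two of the centers. Centers may otherwise coincide. In the excluded case, the centers do not determine the memberships. For an item $x$, define
$$d_j(x;\nu)=\|x-\nu_j\|,\quad r=\Big(\sum_jd_j^{-p}\Big)^{-1/p},\quad \varphi_j=\frac r{d_j},\quad U_j=\varphi_j^p,\quad w_j=U_j^\alpha=\varphi_j^q .$$
If $x=\nu_l$, set $r=0$, $\varphi_l=1$, and $\varphi_j=0$ for $j\ne l$. The $U_j$ are the optimal memberships [6]. That is, with $u$ ranging over probability vectors,
$$r^2=\min_u\sum_ju_j^\alpha d_j^2=\sum_jw_jd_j^2. \tag{1}$$
The fuzzy $k$-means objective is $J(\nu)=\sum_xr(x;\nu)^2$. One step of the fuzzy $k$-means iteration is
$$\mathsf T_j(\nu)=\frac{1}{W_j(\nu)}\sum_xw_j(x;\nu)\,x,\qquad W_j(\nu)=\sum_xw_j(x;\nu)>0.$$

**Definition 1.** A configuration $\mu$ is *stationary* if $\mathsf T(\mu)=\mu$.

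Every configuration that minimizes $J$, locally or globally, is stationary.

### 2.2 Domain Expert/Oracle

The oracle holds a stationary $\mu$. Quantities written without a configuration refer to $\mu$. An item is *central* if it equals some $\mu_l$.

**Definition 2.** A membership query $(x,j)$ returns a number $\widehat U_j(x)$. The oracle is *$\xi$-accurate* if $\widehat\varphi_j=\widehat U_j^{1/p}$ always satisfies $e^{-\xi}\varphi_j\le\widehat\varphi_j\le e^{\xi}\varphi_j$. It is *exact* if $\xi=0$.

The errors may be adversarial. To *probe* an item is to ask its $k$ membership queries and store the answers. A probe reveals whether the item is central, since exactly the central items have a zero membership.

### 2.3 Objective and Learning Problem

Given $\mathcal X$, $k$ and $\alpha$, the learner must output an *$\epsilon$-approximation*: every center within $\epsilon R$, and every one of the $nk$ memberships within $\epsilon$.

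Time is counted in real arithmetic operations, including powers. The learner is given a lower bound $\sigma\in(0,R]$ on the *nonzero* distances between items and centers of $\mu$. It enters the running time logarithmically and has no effect on the queries. For a failure probability $\delta\in(0,1)$, write
$$L=2^qk^\alpha\log(e/\delta).$$
The letter $C$ denotes absolute constants, which may change between occurrences. We read $\log\log n$ as at least $1$.

## 3 Algorithms and Theoretical Guarantees

### 3.1 Exact Recovery

The first phase builds an upper bound $\omega_j$ on the weights of cluster $j$. It maintains a set $A$ of probed items, called *anchors*. Write $t(x)$ for the distance from $x$ to $A$.

> **Algorithm 1: Envelope$(j)$**
> 1. Probe an arbitrary item and make it the only anchor.
> 2. Repeat for $(k+1)\lceil C^q\log(4k^2/\delta)\rceil$ rounds:
>    - Assign each item to a nearest anchor. For each anchor $s$, use Algorithm 2 to define $f$ on the set $\mathcal X_s$ of items assigned to $s$. If a probe finds a central item that is not located at an anchor, make it an anchor and redo this step.
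>    - Draw an item with probability proportional to $f^q$ and probe it. Make it an anchor, unless there is already one at its location.
> 3. Return $\omega_j$, the pointwise minimum of $f^q$ over the rounds.

> **Algorithm 2: Scale$(j,s)$**
> 1. Let $l$ maximize $\widehat\varphi_l(s)$. For a probed $x\in\mathcal X_s$, put $\varrho(x)=\widehat\varphi_j(x)/\widehat\varphi_l(x)$. Call $x$ *near* if $\varrho(x)\le1/8$, and *far* otherwise. If $s$ is far, return $f\equiv1$.
> 2. List $\mathcal X_s$ as $y_1,\dots,y_N=s$, in nonincreasing order of $t$. Probe $y_1$, and set $b=1$ if it is near. Otherwise, bisect the list of ranks $1,2,4,\dots,N$ to find consecutive entries $a<b\le2a$ with $y_a$ far and $y_b$ near.
> 3. Set $f=1$ on $y_1,\dots,y_{b-1}$. On the other items, reading $0/0$ as $0$, set
> $$f(x)=\min\{1,\ 8\varrho(s)+8\varrho(y_b)\,t(x)/t(y_b)\}.$$

The bisection keeps one far and one near endpoint, so it needs no monotonicity. It takes $O(\log\log n)$ probes.

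Put $\Omega_j=\sum_x\omega_j(x)$ and $\|v\|_\Omega^2=\sum_j\Omega_j\|v_j\|^2$. In the main algorithm, $\mathcal K$ is a set of configurations that approximately reproduce the answers. It is convex in suitable coordinates. The set $\mathcal K$ and the sample size $M=L^{O(1)}$ are specified in Section 4.1.

> **Algorithm 3: Recover**
> 1. Run Algorithm 1 for each $j\in[k]$.
> 2. For each $j$, probe $M$ independent items drawn from $\omega_j/\Omega_j$.
> 3. Starting from $y=0$, repeatedly find an almost nearest $\nu\in\mathcal K$ to $y$ in $\|\cdot\|_\Omega$, and set $y=\mathsf T(\nu)$. Return the last $y$ and its memberships.

**Theorem 1 (Exact recovery).** Let $\mu$ be stationary and let the oracle be exact. Algorithm 3 asks at most $L^C\log\log n$ membership queries. With probability at least $1-\delta$, both of the following hold.

(a) No other stationary configuration is consistent with the answers.

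(b) For every $\epsilon\in(0,1)$, Step 3 computes an $\epsilon$-approximation from these same answers, in time polynomial in $n$, $d$, $L$ and $\log(R/(\sigma\epsilon))$.

*Proof sketch.* Step 1 ensures that $\Omega_j\le C^qk^\alpha W_j$. After Step 2, for any consistent $\nu$, the weights of most items differ from their true values by a small fraction of what the displacement $\nu-\mu$ would allow. The functions $\omega_j$ control the remaining items. Since $\mu$ is stationary, it follows that $\mathsf T(\nu)$ is four times closer to $\mu$ than $\nu$ is. Returning to $\mathcal K$ essentially loses a factor of two.

### 3.2 Inaccurate Answers

**Theorem 2.** Let $\mu$ be stationary and let the oracle be $\xi$-accurate, for a given $0<\xi\le L^{-C}$. Algorithm 3 asks at most $L^C\log\log n$ queries and runs in time polynomial in $n$, $d$, $L$ and $\log(R/(\sigma\xi))$. With probability at least $1-\delta$, its output $\widehat\mu$ satisfies
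$$\sum_jW_j\|\widehat\mu_j-\mu_j\|^2\le L^C\xi^2J(\mu).$$

**Corollary 1.** With probability at least $1-\delta$, an $\epsilon$-approximation can be found from $L^C\log(nR/(\sigma\epsilon))\log\log n$ yes/no questions of the form "is $U_j(x)\ge u$?".

### 3.3 Lower Bounds

Both bounds hold for an exact oracle and unlimited computation. They apply to any randomized learner that, with probability at least $2/3$, estimates all memberships within $1/4$.

**Theorem 3.** For every fixed $\alpha>1$ and $k=3$, there are arbitrarily large datasets on which recovering a stationary configuration requires $\Omega(\log\log n)$ queries.

Thus the query complexity for three clusters is $\Theta(\log\log n)$.

**Theorem 4.** Let $k=2$ and $1<\alpha\le2$, and let $m$ be an integer with $2\le m\le1.19^q/2400$. There is a dataset of $41m$ items on which recovering a stationary configuration requires $\Omega(m)$ queries.

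In particular, $\Omega(n)$ queries are needed once $\alpha-1$ is below a small multiple of $1/\log n$.

## 4 Proofs

### 4.1 Proofs of Theorems 1 and 2

#### 4.1.1 Auxiliary Lemmata

Assume that the oracle is $\xi$-accurate with $0\le\xi\le1/20$. Call a configuration $\nu$ *compatible* if
$$e^{-5\xi}\varphi_j(s)\le\varphi_j(s;\nu)\le e^{5\xi}\varphi_j(s)$$
for every $j$ and every probed $s$. The target $\mu$ is compatible. If a probed item equals $\mu_l$, then every compatible $\nu$ has $\nu_l=\mu_l$.

**Lemma 1 (Envelopes).** Step 1 of Algorithm 3 uses at most $L^C\log\log n$ probes. Every compatible $\nu$ satisfies $w_j(x;\nu)\le\omega_j(x)$ for all $x$ and $j$. With probability at least $1-\delta/2$, we have $\Omega_j\le\Lambda W_j$ for all $j$, where $\Lambda=C^qk^\alpha$.

*Proof.* Fix $j$. Algorithm 1 redoes a step at most $k$ times, so the numbers of rounds and anchors are at most $L^C$. This bounds the number of probes.

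Write $[a/b]_1=\min\{1,a/b\}$, with value $1$ if $b=0$. For any points $x,y,c$ and any $a\ge0$,
$$\left[\frac{a}{\|x-c\|}\right]_1\le\left[\frac{a+\|x-y\|}{\|y-c\|}\right]_1. \tag{2}$$
Indeed, the left side $\theta$ satisfies $\theta\|y-c\|\le\theta\|x-c\|+\|x-y\|\le a+\|x-y\|$.

Let $m=\min_ld_l$ and $\psi=[m/d_j]_1$. Since $k^{-1/p}m\le r\le m$, every configuration satisfies
$$w_j\le\psi^q\le k^\alpha w_j. \tag{3}$$
In a given round, define for $x\in\mathcal X_s$
$$g(x)=\left[\frac{m(x)+t(x)}{d_j(x)}\right]_1,\qquad h(x)=\left[\frac{m(s)+t(x)}{d_j(s)}\right]_1 .$$
By (2) and $|m(x)-m(s)|\le t(x)$, we have $g/3\le h\le3g$.

*Step 1: $f$ is an upper bound.* We show that $f\ge\psi(\cdot\,;\nu)$ for every compatible $\nu$, and that $f\ge h$. It suffices to consider a near anchor $s$ and an item $x$ of rank at least $b$. Let $y=y_b$, so that $t(x)\le t(y)$. In this step, distances to centers refer to $\nu$.

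Since $e^{12\xi}\le2$, compatibility gives $d_l(z)\le2\varrho(z)d_j(z)\le d_j(z)/4$ for $z\in\{s,y\}$. Also $d_j(s)>0$. The triangle inequality gives $t(y)\le d_l(y)+d_l(s)$ and $d_j(y)\le t(y)+d_j(s)$. It follows that $d_j(y)\le2d_j(s)$, and hence
$$t(y)\le\big(4\varrho(y)+2\varrho(s)\big)\,d_j(s).$$
By (2),
$$\psi(x;\nu)\le\left[\frac{d_l(s)+2t(x)}{d_j(s)}\right]_1\le f(x).$$
For $\nu=\mu$, the middle term is at least $h(x)$. Together with (3), this proves the pointwise claim of the lemma.

*Step 2: $\sum f^q\le C^q\sum g^q$.* The choice of $l$ gives $d_l(s)\le2m(s)$. So, by (2), every probed $x\in\mathcal X_s$ satisfies
$$\min\{1,\varrho(x)\}\le2\left[\frac{d_l(s)+2t(x)}{d_j(s)}\right]_1\le4h(x). \tag{4}$$
In particular, far items have $h\ge1/32$. On $\mathcal X_s$, the function $h$ is a nonnegative, nondecreasing, concave function of $t$.

If $s$ is far, then $f\le32h$ on $\mathcal X_s$. If $s$ is near, then (4) and concavity give $f\le64h$ at ranks $b$ and beyond. When $b>1$, there are fewer than $2a$ earlier ranks, and the first $a$ of them have $h\ge1/32$. Therefore $\sum f^q\le(64^q+2\cdot32^q)\sum h^q$.

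*Step 3: some round is tight.* Partition the items into cells $V_1,\dots,V_k$ according to their nearest center in $\mu$. Put $g_l=[t(\mu_l)/d_j(\mu_l)]_1$. For $x\in V_l$, the triangle inequality gives
$$|t(x)-t(\mu_l)|\le m(x),\qquad \tfrac12d_j(\mu_l)\le d_j(x)\le2\max\{m(x),d_j(\mu_l)\}.$$
Consequently,
$$g_l/2\le g(x)\le2\psi(x)+2g_l,\qquad\text{and}\qquad \psi(x)\ge g_l/2\ \text{ if }m(x)\ge t(\mu_l). \tag{5}$$

The *inner half* of $V_l$ consists of its $\lceil|V_l|/2\rceil$ items closest to $\mu_l$. Call the cell *settled* if an anchor is located at one of these items. In a settled cell, at least half of the items have $m(x)\ge t(\mu_l)$. By (5), such a cell satisfies $|V_l|g_l^q\le2^{q+1}\sum_{V_l}\psi^q$.

Let $\Psi=\sum_x\psi(x)^q$, and let $Z$ be the sum of $|V_l|g_l^q$ over the unsettled cells. Step 2 and (5) give
$$\sum_xf(x)^q\le C^q(\Psi+Z).$$
If $Z\le\Psi$ in some round, then (3) yields $\Omega_j\le\Lambda W_j$.

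Suppose that $Z>\Psi$. Since $f\ge g/3$, the inner halves of the unsettled cells carry $f^q$-mass at least $6^{-q}Z/2$. The next draw therefore settles a new cell with conditional probability at least $C^{-q}$. This can happen at most $k$ times. Split the rounds into $k+1$ equal blocks. If $Z>\Psi$ in every round, some block settles no cell. The probability of this is at most $(k+1)\delta/(4k^2)\le\delta/(2k)$. A union bound over $j$ completes the proof. ∎

Next, fix $\eta\in(0,1/40]$. For a configuration $\nu$ and a noncentral item $x$, put
$$\Delta_j=\|\nu_j-\mu_j\|,\quad \tau_j=\frac{\Delta_j}{d_j(x)},\quad \kappa_j=\frac{d_j(x;\nu)^2}{d_j(x)^2},\quad \chi_{jl}=\min\{1,\tau_j+\tau_l\}.$$
Call a noncentral item *regular* for $\nu$ if
$$\kappa_j\le\exp(40\xi+48\eta\chi_{jl})\,\kappa_l\qquad\text{for all }j,l. \tag{6}$$
Call a central item $x=\mu_l$ regular if $\nu_l=\mu_l$.

**Lemma 2 (One sample for all scales).** Let $P$ be a distribution on the items. Probe $M=\lceil C(k/\eta)^4\log(e/\delta)\rceil$ independent draws from $P$. With probability at least $1-\delta/(2k)$, simultaneously for all $\xi\le\eta$ and all compatible $\nu$, the irregular items have $P$-mass at most $\eta$.

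*Proof.* We use Facts 1 and 2 of Appendix B. Except with probability $\delta/(4k)$, every center location of mass at least $\eta/(2k)$ is sampled. The irregular central items then have mass at most $\eta/2$. From now on we consider only noncentral items.

Let $\Pi$ be a Gaussian projection to dimension $D=\lceil C\eta^{-2}\log(kM)\rceil$, independent of the sample. Say that $x$ is *preserved* if, for every $j$, the map $\Pi$ preserves squared norms within $1\pm\eta$ on the span of $x-\mu_j$ and $x-\nu_j$. For fixed $x$ and $\nu$, this fails with probability at most $1/(8M)$. Define
$$\kappa'_j=\frac{\|\Pi(x-\nu_j)\|^2}{\|\Pi(x-\mu_j)\|^2}.$$
The denominators are almost surely nonzero.

Let $x$ be preserved, and let $u,u'$ be the unit vectors along $x-\mu_j$ and $x-\nu_j$. Then $\|u-u'\|\le2\min\{1,\tau_j\}$. On their span, the quadratic form $\|\Pi v\|^2-\|v\|^2$ has operator norm at most $\eta$. Hence $\|\Pi u\|^2$ and $\|\Pi u'\|^2$ differ by at most $2\eta\|u-u'\|$, and
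$$e^{-8\eta\min\{1,\tau_j\}}\kappa_j\le\kappa'_j\le e^{8\eta\min\{1,\tau_j\}}\kappa_j. \tag{7}$$
This also holds when $x=\nu_j$.

Consider the inequality
$$\kappa_j'>(1+40\xi+32\eta\chi_{jl})\,\kappa'_l. \tag{8}$$
For compatible $\nu$, sampled items have $\kappa_j\le e^{20\xi}\kappa_l$. By (7) and the bound $e^z\le1+2z$ on $[0,1]$, no preserved sampled item satisfies (8). By (7) again, every preserved irregular item satisfies (8) for some $j,l$.

The set defined by (8) is a union of two sets, obtained by replacing $\chi_{jl}$ with $1$ and with $\tau_j+\tau_l$. Each is the positivity set of a function in the linear space spanned by the products of one of
$$1,\quad(\Pi x)_1,\ \dots,\ (\Pi x)_D,\quad\|\Pi x\|^2$$
with one of
$$\frac1{\|\Pi(x-\mu_j)\|^2},\quad\frac1{\|\Pi(x-\mu_l)\|^2},\quad\frac1{d_j(x)\|\Pi(x-\mu_l)\|^2},\quad\frac1{d_l(x)\|\Pi(x-\mu_l)\|^2}.$$
This space has dimension at most $4(D+2)$, and it does not depend on $\nu$ or $\xi$. Let $\mathcal E$ be the event that, for some $j,l$, the sample misses such a positivity set of mass at least $\eta/(8k^2)$. By Fact 2 and the choice of $M$, we have $\Pr(\mathcal E)\le\delta/(8k)$.

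Now fix a sample for which, for some $\xi\le\eta$, some compatible $\nu$ has irregular noncentral mass above $\eta/2$. Fix this $\xi$ and $\nu$, and then draw $\Pi$. By a union bound and Markov's inequality, with probability at least $1/2$ all sampled items and half of this irregular mass are preserved. In that case one of the $2k^2$ sets above has mass at least $\eta/(8k^2)$ and misses the sample, so $\mathcal E$ occurs. Such samples therefore have probability at most $2\Pr(\mathcal E)\le\delta/(4k)$. ∎

Set $\eta=1/(C_0q\Lambda\sqrt k)$ for a large absolute constant $C_0$. This fixes $M=L^{O(1)}$. With probability at least $1-\delta$, Lemma 1 holds and Lemma 2 holds for all $k$ distributions $\omega_j/\Omega_j$. We condition on this event.

**Lemma 3 (Contraction).** If $\xi\le\eta$, then every compatible $\nu$ satisfies
$$\|\mathsf T(\nu)-\mu\|_\Omega\le\tfrac14\|\nu-\mu\|_\Omega+Cq\Lambda\xi\sqrt J.$$

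*Proof.* In this proof, primes denote quantities under $\nu$. Put $N(x)^2=\sum_l\omega_l(x)\Delta_l^2$, so that $\sum_xN(x)^2=\|\nu-\mu\|_\Omega^2$. Note that $\omega_j\Delta_j\le\sqrt{\omega_j}N$. Since $q-1\ge q/2$, Lemma 1 also gives $\max\{\varphi_j,\varphi_j'\}^{q-1}\le\sqrt{\omega_j}$.

*All items.* By (1) and Minkowski's inequality,
$$r'\le\Big(\sum_lw_l\,(d_l')^2\Big)^{1/2}\le r+N.$$
Symmetrically, $r\le r'+N$. The identity $(\varphi'_j-\varphi_j)d_j=r'-r+\varphi_j'(d_j-d_j')$ now gives
$$|w_j'-w_j|\,d_j\le q\max\{\varphi_j,\varphi'_j\}^{q-1}(N+\varphi'_j\Delta_j)\le2q\sqrt{\omega_j}\,N. \tag{9}$$

*Regular items.* A regular central item has $w'_j=w_j$. For a regular noncentral item, all $\kappa_j$ are positive, since otherwise (6) would place every center of $\nu$ at $x$. We have
$$\frac{U_j}{U_j'}=\sum_lU_l\left(\frac{\kappa_j}{\kappa_l}\right)^{p/2}.$$
Apply (6) in both directions and raise to the power $-\alpha$. Since $\alpha p=q$ and $q\eta$ is small,
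$$|w_j'-w_j|\le Cq\,w_j\Big(\xi+\eta\min\Big\{1,\ \tau_j+\sum_lU_l\tau_l\Big\}\Big). \tag{10}$$
Here $w_jd_j\tau_j=w_j\Delta_j\le\sqrt{\omega_j}N$. Moreover, by Cauchy–Schwarz,
$$w_jd_j\sum_lU_l\tau_l\le\varphi_j^{q-1}\Big(\sum_lr^2U_l\tau_l^2\Big)^{1/2}=\varphi_j^{q-1}\Big(\sum_lw_l\Delta_l^2\Big)^{1/2}\le\sqrt{\omega_j}\,N.$$
Every regular item therefore satisfies
$$|w_j'-w_j|\,d_j\le Cq\big(\xi w_jd_j+\eta\sqrt{\omega_j}\,N\big). \tag{11}$$

*Summation.* Let $\mathcal B$ be the set of irregular items. Lemma 2 gives $\sum_{\mathcal B}\omega_l\le\eta\Omega_l$ for every $l$. By Cauchy–Schwarz,
$$\sum_{x\in\mathcal B}\sqrt{\omega_j}\,N\le\eta\sqrt{\Omega_j}\,\|\nu-\mu\|_\Omega,\qquad\sum_x\sqrt{\omega_j}\,N\le\sqrt{\Omega_j}\,\|\nu-\mu\|_\Omega.$$
Also $\sum_xw_jd_j\le\sqrt{\Omega_jJ_j}$, where $J_j=\sum_xw_jd_j^2$ and $\sum_jJ_j=J$.

Stationarity means that $\sum_xw_j\,(x-\mu_j)=0$. Using (9) on $\mathcal B$ and (11) elsewhere, we get
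$$W_j'\,\|\mathsf T_j(\nu)-\mu_j\|=\Big\|\sum_x(w_j'-w_j)(x-\mu_j)\Big\|\le Cq\sqrt{\Omega_j}\Big(\eta\|\nu-\mu\|_\Omega+\xi\sqrt{J_j}\Big).$$
By (10), $W_j'\ge(1-Cq\eta)(W_j-\eta\Omega_j)\ge\Omega_j/(2\Lambda)$. Dividing and summing squares over $j$ gives
$$\|\mathsf T(\nu)-\mu\|_\Omega\le Cq\Lambda\big(\eta\sqrt k\,\|\nu-\mu\|_\Omega+\xi\sqrt J\big).$$
The lemma follows from the choice of $\eta$. ∎

#### 4.1.2 Proof of Theorem 2

Rescale so that $R=1$. The centers of $\mu$ lie in the convex hull of the data, and some item is noncentral. Hence
$$k^{-\alpha}\sigma^2\le J\le4n,\qquad k^{-\alpha}(\sigma/2)^q\le W_j\le\Omega_j\le n. \tag{12}$$
Put $\zeta=\xi\sigma k^{-\alpha/2}\le\xi\sqrt J$ and $\lambda=\zeta^2/(4nk)$.

*The set $\mathcal K$.* If a probed item equals $\mu_j$, fix $\nu_j$ at that item. For every other $j$, use variables $(c_j,z_j)\in\mathbb R^d\times\mathbb R$ with
$$\|c_j\|^2+\lambda\le z_j\le2,\qquad \nu_j=\Big(c_j,\sqrt{z_j-\|c_j\|^2}\Big).$$
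For $x\in\mathbb R^d$, the squared distance $\|x-\nu_j\|^2=\|x\|^2-2\langle x,c_j\rangle+z_j$ is affine in these variables. Define $\mathcal K$ by adding, for all probed $s$ and all $j,l$, the linear constraints
$$\widehat\varphi_j(s)^2\,d_j(s;\nu)^2\le e^{6\xi}\,\widehat\varphi_l(s)^2\,d_l(s;\nu)^2. \tag{13}$$
Thus $\mathcal K$ is convex in the variables $(c_j,z_j)$.

Every $\nu\in\mathcal K$ is a configuration, because the fixed centers are distinct and the others lie outside $\mathbb R^d$. It is also compatible. This is immediate at central probed items. At a noncentral probed item, (13) gives $\sqrt{\kappa_j}\le e^{5\xi}\sqrt{\kappa_l}$ for all $j,l$. The ratio $r(s;\nu)/r(s)$ lies between the smallest and the largest $\sqrt{\kappa_l}$. So each $\varphi_j$ changes by a factor of at most $e^{5\xi}$.

*An inner ball.* Let $\nu^\circ$ have $c_j=\mu_j$ and $z_j=\|\mu_j\|^2+2\lambda$ for each free center. Then $\|\nu^\circ-\mu\|_\Omega\le\zeta$. Perturb the variables by at most $\lambda/4$ in Euclidean norm. The bounds on $z_j$ still hold. For noncentral $s$, we have
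$$d_j(s)^2\le d_j(s;\nu)^2\le d_j(s)^2+3\lambda\le(1+\xi)d_j(s)^2,$$
which implies (13). For central $s$, both sides of (13) vanish. So $\mathcal K$ contains a ball of radius $\lambda/4$.

*The iteration.* For $y\in(\mathbb R^d)^k$, the function $\|\nu-y\|_\Omega^2$ is affine in the variables. By Fact 3, we can find in polynomial time a point $\nu\in\mathcal K$ that minimizes it within $\zeta^2$. Comparison with $\nu^\circ$ gives $\|\nu-y\|_\Omega\le\|y-\mu\|_\Omega+2\zeta$, and hence $\|\nu-\mu\|_\Omega\le2\|y-\mu\|_\Omega+2\zeta$. By Lemma 3,
$$\|\mathsf T(\nu)-\mu\|_\Omega\le\tfrac12\|y-\mu\|_\Omega+Cq\Lambda\xi\sqrt J.$$
The initial error is at most $\sqrt{nk}$. After $\lceil\log_2(\sqrt{nk}/\zeta)\rceil$ iterations, it is at most $Cq\Lambda\xi\sqrt J$. Since $W_j\le\Omega_j$, the error bound follows. The query bound follows from Lemma 1 and $M=L^{O(1)}$. ∎

#### 4.1.3 Proofs of Theorem 1 and Corollary 1

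An exact oracle is $\xi$-accurate for every $\xi$, and Steps 1 and 2 do not use $\xi$. So Lemma 3 holds for all $\xi\in[0,\eta]$ on a single event of probability at least $1-\delta$.

For (a), let $\nu$ be stationary and consistent with the answers. Lemma 3 with $\xi=0$ gives $\|\nu-\mu\|_\Omega\le\frac14\|\nu-\mu\|_\Omega$, so $\nu=\mu$.

For (b), put $\epsilon'=\min\{\epsilon/(Cq),\ \frac12(\epsilon/k)^{1/p}\}$. By (12) and the proof of Theorem 2, a value of $\xi$ with $\log(1/\xi)\le L^C\log(nR/(\sigma\epsilon))$ gives $\|\widehat\mu_j-\mu_j\|\le\epsilon'\sigma$ for all $j$. At a noncentral item, each distance changes by a factor within $1\pm\epsilon'$, so each membership changes by at most $\epsilon$. At a central item $x=\mu_l$, each membership other than the $l$th is at most $(2\epsilon')^p\le\epsilon/k$. This proves Theorem 1.

Every nonzero membership is at least $(\sigma/2R)^p/k$. Truncating each answer to $L^C\log(nR/(\sigma\epsilon))$ binary digits therefore gives a $\xi$-accurate oracle for the above $\xi$. Each digit costs one yes/no question, which proves Corollary 1. ∎

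### 4.2 Proof of Theorem 3

We construct a dataset with $\Theta(\log n)$ stationary configurations, among which each item has at most five different membership vectors. Constants in this subsection may depend on $\alpha$.

Place three centers $c_\pm=(\pm1,0)$ and $c_0=(0,a)$ in a plane through the origin. Consider a point of squared norm $z$ whose component in this plane is $(u,v)$. Its squared distances to the centers are
$$d_\pm^2=z\mp2u+1,\qquad d_0^2=z-2av+a^2. \tag{14}$$
These determine its weights $w_\pm$ and $w_0$. Define its *force* to be
$$F=\big(w_+\cdot(u-1),\ \ w_+\cdot v,\ \ w_0\cdot(v-a)\big).$$
If the multiset of triples $(u,v,z)$ is symmetric under $u\mapsto-u$, then the stationarity equations within the plane are equivalent to $\sum F=0$.

**Lemma 4 (Balancing points).** There are constants $\rho>1$, $\rho'<\rho$ and $c>0$ with the following property. For every $a\in[0,c]$ and every $F_0\in\mathbb R^3$ with $\|F_0\|\le c$, there are four pairs $(u_i,v_i)$ of norm at most $\rho'$ such that $\sum_iv_i=0$ and the eight triples $(\pm u_i,v_i,\rho^2)$ have average force $F_0$.

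*Proof.* At $a=0$ and $z=\rho^2$, the weights depend only on $u$. Put $S=w_++w_-$ and $G=w_+\cdot(u-1)-w_-\cdot(u+1)$. The average force, followed by the coordinate $\sum_iv_i$, equals
$$\Big(\tfrac18\sum_iG(u_i),\ \ \tfrac18\sum_iS(u_i)v_i,\ \ \tfrac14\sum_iw_0(u_i)v_i,\ \ \sum_iv_i\Big). \tag{15}$$

For $\rho=1$ and $u\uparrow1$, we have $d_+\to0$, $1-S=\Theta(d_+^p)$ and $w_0=\Theta(d_+^q)$. So the functions $1,S,w_0$ are linearly independent on $(0,1)$. This is witnessed by a nonzero $3\times3$ determinant of values, and hence persists for $\rho$ slightly above $1$. For such $\rho$,
$$G(0)<0,\qquad G(\rho)=(1-o(1))(\rho-1)-O((\rho-1)^q)>0.$$

Fix this $\rho$. All the functions are analytic on $(0,\rho)$, and $G$ is nonconstant. We can therefore choose $u_1,u_2,u_3$ arbitrarily close to a zero of $G$, with $G'(u_1)\ne0$ and with the three vectors $(S(u_i),w_0(u_i),1)$ independent. The intermediate value theorem then gives $u_4\in(0,\rho)$ with $\sum_iG(u_i)=0$.

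At this $u$ and at $v=0$, the map (15) vanishes, and its derivative in $(u_1,v_1,v_2,v_3)$ is invertible. The average force is smooth in $(u,v,a)$ nearby. The implicit function theorem completes the proof. ∎

*The dataset.* Let $H\ge4$. We choose an integer $B\ge2$ depending only on $\alpha$, then a small $a>0$, and then a small $\theta>0$. Take orthogonal planes $P_1,\dots,P_H$ and one extra coordinate. Let $\mu^t$ be the configuration $\theta^{-t}(c_0,c_+,c_-)$ in $P_t$.

Form a list of $(H-1)^2$ subsets of $[H]$, containing each two-element subset once and padded with empty sets. For a uniformly random $E$ from this list, the events $t\in E$ have probability $1/(H-1)$ and are pairwise independent.

The items are divided into levels $\ell=1,\dots,H$. Each level has eight balancing points, to be chosen using Lemma 4. For each balancing point, each $E$ in the list and each sign, level $\ell$ contains $B^{H-\ell}$ copies of one item. In units of $\theta^{-t}$, the component of this item in $P_t$ is:

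- the balancing point, if $t=\ell$;
- $(0,v_{\ell t})$, if $t\ne\ell$ and $t\notin E$;
- $(0,-(H-2)v_{\ell t})$, if $t\ne\ell$ and $t\in E$.

Here
$$v_{\ell t}=-\frac{1-a^2}{2a}\quad(t<\ell),\qquad v_{\ell t}=\frac{1-a^2}{2a}\,\rho^2\theta^{2(t-\ell)}\quad(t>\ell).$$
As $\theta\to0$, the components with $t\ne\ell$ have length $o(\theta^{-\ell})$. Since $\rho'<\rho$, we can set the extra coordinate, with the given sign, so that the item has norm exactly $\rho\theta^{-\ell}$. In total, $n\le16H^2B^H$.

*Every $\mu^t$ is stationary.* By (14), the weights of an item under $\mu^t$ depend only on its level and its component in $P_t$. Within a level, the components in the planes have mean zero and are pairwise independent, and the extra coordinate has an independent uniform sign. So the stationarity equations hold in all directions orthogonal to $P_t$.

Within $P_t$, work in units of $\theta^{-t}$. The forces from levels $\ell\ne t$ do not depend on any choice of balancing points. Let $\theta\to0$.

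- For $\ell>t$, the planar components are bounded and have mean zero, while $z\to\infty$. The average force tends to $3^{-\alpha}(-1,0,-a)$.
- For $\ell<t$, the items tend to the origin, where $w_+\le a^q$. The limiting force has norm at most $2a$.

The total force from the other levels, divided by the size of level $t$, thus has limiting norm at most $2/(B-1)+2aB^H$. Choosing $B$, $a$ and $\theta$ in this order makes it less than $c$ for all $t$. By Lemma 4, the balancing points of level $t$ can be chosen to cancel it exactly.

*Each query reveals little.* Consider an item of level $\ell$ with set $E$, and let $t\notin E\cup\{\ell\}$. By (14), its distances under $\mu^t$ satisfy $d_0=d_\pm$ if $t<\ell$, and $d_0=a\,d_\pm$ if $t>\ell$. Its membership vector is therefore proportional to $(1,1,1)$ or to $(a^{-p},1,1)$, respectively. At most three other values of $t$ remain, so every query has at most five possible answers.

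Take $a$ small enough that $a^{-p}/(a^{-p}+2)\ge0.9$. For even $t<t'$, an item of level $t+1$ with $E=\emptyset$ has $U_0=1/3$ under $\mu^t$ and $U_0\ge0.9$ under $\mu^{t'}$. No output is within $1/4$ of both.

Draw $t$ uniformly from the even indices. For each fixed random seed, a learner with $Q$ queries has at most $5^Q$ outputs. Its success probability is at most $5^Q/\lfloor H/2\rfloor$. Hence $Q=\Omega(\log H)=\Omega(\log\log n)$. ∎

### 4.3 Proof of Theorem 4

Take the basis vectors $e_1,\dots,e_m$ and $40m$ copies of the origin. Let $\mathcal D$ consist of the pairs $(\nu_1,\nu_2)$ of vectors in $\mathbb R^m$ that are invariant under permutations of coordinates $2,\dots,m$ and satisfy $\|\nu_1\|\le0.1$ and $\|\nu_2-e_1\|\le0.1$.

On $\mathcal D$, the origin has $w_1\ge1/4$ and $e_1$ has $w_2\ge1/4$. Every item other than $e_1$ has $w_2\le(d_1/d_2)^q\le0.84^q$. Thus
$$\|\mathsf T_1(\nu)\|\le\frac{m}{10m}=0.1,\qquad\|\mathsf T_2(\nu)-e_1\|\le4\sqrt2\cdot41m\cdot0.84^q<0.1.$$
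So $\mathsf T$ maps the compact convex set $\mathcal D$ continuously into itself. By Brouwer's theorem, it has a fixed point. Swapping coordinates $1$ and $i$ gives a stationary configuration $\mu^i$ for each $i\in[m]$.

Under $\mu^i$, we have $U_2(e_i)>0.9$ and $U_2(e_l)<0.1$ for $l\ne i$, so a successful learner identifies $i$. By symmetry, the answer at the origin is the same for all $i$, and the answer at $e_l$ is the same for all $i\ne l$. For a uniformly random $i$, a learner with $Q$ queries therefore succeeds with probability at most $(Q+1)/m$. ∎

On this dataset, separating any single $e_i$ from the other items is a fixed point of Lloyd's algorithm, for every $m$. The same counting gives the $\Omega(n)$ bound for hard $2$-means stated in Section 1.2.

## 5 Conclusion and Outlook

For fixed $k$ and $\alpha$, a stationary fuzzy clustering is determined by the memberships of $O(\log\log n)$ adaptively chosen items, in any dimension, and it can be computed efficiently from them. Several questions remain.

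- The polynomial $k^{O(\alpha)}$ has a large degree, which we did not optimize. What is the true dependence on $k$?
- Theorem 3 uses three clusters and arbitrary stationary targets. Can the dependence on $n$ be removed for $k=2$, or for global minimizers?
- Do pairwise similarities suffice without reference items?
- Theorem 2 treats relative errors. What can be recovered when each answer carries additive noise of constant size?

## Appendix A: Optimal Memberships Need Not Be Monotone

Fix $\alpha>1$, let $k=2$, and take the six points $\pm(K-3)$, $\pm(K+1)$, $\pm(K+2)$ on the line, with $K\to\infty$. The centers $\pm K$ have cost at most $28$. So an optimum has $\mu_1=-K+O(1)$ and $\mu_2=K+O(1)$, after relabeling. Each item then has weight $1-o(1)$ for its nearby center and $O(K^{-q})$ for the other. Stationarity gives $\mu_2=K+o(1)$.

For $x>\mu_2$, the ratio $U_1(x)/U_2(x)=((x-\mu_2)/(x-\mu_1))^p$ is strictly increasing. Thus $K+2$ is farther from $\mu_1$ than $K+1$ is, yet it has the larger membership in cluster $1$. An auxiliary lemma in [15] states that optimal memberships are monotone. The exchange used in its proof does not preserve the constraint that each item's memberships sum to one.

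## Appendix B: Standard Tools

**Fact 1 (Random projection; see [11]).** Let $\Pi$ have $D$ rows of independent $\mathcal N(0,1/D)$ entries, and let $\eta\in(0,1)$. For a fixed vector $v$, the bound $\big|\|\Pi v\|^2-\|v\|^2\big|\le\eta\|v\|^2$ fails with probability at most $Ce^{-\eta^2D/C}$. The same holds simultaneously for all $v$ in a fixed plane, by applying this with a smaller $\eta$ to two orthonormal vectors and their sum.

**Fact 2 (Nets [8, 12]).** The sets $\{F>0\}$, where $F$ ranges over a $v$-dimensional linear space of functions on a finite set, have VC dimension at most $v$. For any distribution and any $\epsilon,\delta\in(0,1/2)$, a sample of $C\epsilon^{-1}(v\log(1/\epsilon)+\log(1/\delta))$ independent draws meets all such sets of mass at least $\epsilon$, with probability at least $1-\delta$.

**Fact 3 (Ellipsoid method; see [10]).** Let a compact convex set with a separation oracle lie in a known ball of radius $R_1$ and contain some ball of radius $R_0$. Let an affine function be bounded in absolute value by $B$ on this set. A feasible point that minimizes it within $\epsilon$ can be found using a number of operations and oracle calls polynomial in the dimension and in $\log(BR_1/(R_0\epsilon))$.
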